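\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\newtheorem{construction}{Construction}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lsq}{\ell_{\mathsf{sq}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
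\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\Brack}[1]{\left[#1\right]}

\title{A Short Proof of Optimal Online Recalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Tian, and Yang \cite{HTY26} proved that $\Theta(\eps^{-3})$ rounds are necessary and sufficient to turn an arbitrary stream of binary forecasts into an $\eps$-calibrated one, while raising its average squared loss by at most $\eps^2$. We give short, elementary proofs of both directions. The upper bound follows by greedily controlling one explicit potential. It covers every $L$-Lipschitz proper loss, and lowers the horizon from $O(L^2\eps^{-3})$ to $O(\sqrt L\,\eps^{-3} + L\eps^{-2})$. The lower bound holds on the original hard instance. It follows by testing calibration against tent functions, which reduces the problem to sums of independent random variables.
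\end{abstract}

\section{Introduction}\label{sec:intro}

A forecaster of binary events can be accurate without being \emph{calibrated}: among the rounds on which it announces probability $v$, the event may occur with a frequency far from $v$. The \emph{recalibration} problem \cite{KE17, OKS24} is to repair such a forecaster online while giving up almost none of its accuracy. We use the formulation of \cite{HTY26}.

Given predictions $p_{[T]} \in [0,1]^T$ and labels $y_{[T]} \in \{0,1\}^T$, the count and the bias of a value $v$ after $t$ rounds are
\[
n_t(v) := |\{s \le t : p_s = v\}|, \qquad S_t(v) := \sum_{s \le t :\, p_s = v} (v - y_s).
\]

\begin{definition}[Calibration error]
The \emph{calibration error} of $p_{[T]}$ on $y_{[T]}$ is $\calK_1 := \frac 1 T \sum_{v} |S_T(v)|$, where $v$ ranges over the predicted values.
\end{definition}

The forecasts to be repaired reach the learner as hints.

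\begin{model}[Hinted sequential prediction]\label{model:hsp}
In each round $t \in [T]$, nature, knowing all earlier rounds, commits to a hint $q_t \in [0,1]$ and a label $y_t \in \{0,1\}$. The learner is shown $q_t$, draws a prediction $p_t \in [0,1]$ using private randomness, and is then shown $y_t$.
\end{model}

\begin{definition}[Recalibration]
For a loss $\ell : [0,1] \times \{0,1\} \to \R$, let $R_t := \sum_{s \le t} (\ell(p_s, y_s) - \ell(q_s, y_s))$ be the learner's excess loss. The predictions are \emph{$(\alpha,\beta)$-recalibrated under $\ell$} if $\E[\calK_1] \le \alpha$ and $\E[R_T] \le \beta T$.
\end{definition}

\subsection{Our results}

We reprove both halves of the main theorem of \cite{HTY26} (their Theorem 1, stated formally as their Theorems 5 and 13). Write $\lsq(p,y) := (p-y)^2$.

\begin{theorem}[Informal, see Theorems~\ref{thm:ub} and~\ref{thm:lb}]\label{thm:main}
In Model~\ref{model:hsp}, $(\eps,\eps^2)$-recalibration is achievable in $O(\eps^{-3})$ rounds under any Lipschitz proper loss, and requires $\Omega(\eps^{-3})$ rounds under $\lsq$.
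\end{theorem}

Each half takes two short lemmas. Apart from the inequalities of Cauchy--Schwarz, H\"older, and Jensen, the only outside facts we use are the finite minimax theorem and Pinsker's inequality. The upper bound also has a better dependence on the Lipschitz constant $L \ge 1$ (Table~\ref{tab:compare}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
\textbf{Work} & \textbf{Rate} & \textbf{Method} \\
\midrule
\cite{HTY26}, Theorem 5 & $O(L^2\eps^{-3})$ & two online learners and a geometric oracle \\
\cite{HTY26}, Theorem 9 & $O(L^{3/2}\eps^{-3}\log\frac L\eps)$ & an experts algorithm per bin, and minimax \\
\midrule
Theorem~\ref{thm:ub} & $O(\sqrt L\,\eps^{-3} + L\eps^{-2})$ & one potential, and minimax \\
\bottomrule
\end{tabular}
\caption{Horizons sufficient for $(\eps,\eps^2)$-recalibration under an $L$-Lipschitz proper loss. The second row also controls the stronger $\calK_2$ error; see Remark~\ref{rem:ext}.}
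\label{tab:compare}
\end{table}

\subsection{Technical overview}

\textbf{One potential for both objectives.} The proof in \cite{HTY26} treats calibration and loss as two approachability problems with different accuracies, $\eps$ and $\eps^2$. It needs a framework for such imbalanced problems, one online learner to choose calibration tests, another to weigh the two problems, and a planar geometric construction from \cite{OKS24} to choose predictions. We instead measure both objectives on the scale $\eps^2 T$ and add them:
\[
\Phi_t = \sum_{z} \frac{S_t(z)^2}{\eps^{-2} + n_t(z)} + 2L\log\Par{1 + e^{R_t/(2L)}}.
\]
The first term is a squared calibration error. The offset $\eps^{-2}$ in its denominators keeps the cost of label noise at $O(\eps^2)$ in every round, so no logarithmic factor appears. The second term is a smooth upper bound on $\max\{R_t, 0\}$. We cannot use $R_t$ itself, since a very negative excess loss could then hide miscalibration. If the mean of the next label were known, predicting the nearest point of a grid would raise $\Phi_t$ by $O(\eps^2)$ in expectation. By the minimax theorem, the learner can do as well without knowing the mean.

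\textbf{Tightness via soft bins.} In the hard instance the hints are the true label means, so a learner with small excess loss stays within about $\eps$ of them. One wants to conclude that label noise makes this learner miscalibrated. The obstacle is that the learner decides adaptively which bin receives each label. The proof in \cite{HTY26} handles this by rounding the predictions, bounding fourth moments of martingales through Doob's inequality, and controlling the random bin sizes by a charging argument. We avoid all three steps by using tent-shaped bins of width about $100\eps$. Tents are Lipschitz, so a variance computation lets us bin by $q_t$ in place of $p_t$. The binned noise then does not involve the learner at all.

\subsection{Related work}

\textbf{Recalibration.} The problem was introduced in \cite{KE17} and studied through approachability in \cite{OKS24}. For the parameters $(\eps,\eps^2)$, the bounds of \cite{OKS24} and \cite{CHJL26} need about $\eps^{-4}$ rounds. The only earlier proof of Theorem~\ref{thm:main} that we know of is the one in \cite{HTY26}.

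\textbf{Minimax and potentials.} Proving calibration by best-responding to a known label distribution is Hart's idea \cite{Har22}. The squared calibration score goes back to \cite{FV98}, and applying the minimax theorem to a potential one round at a time is a standard technique \cite{FH21, GJNPR22, LNPR22}. The argument closest to our upper bound is in Section 7 of \cite{HTY26}. It also puts squared calibration error and excess loss on a common scale, and its Lemma 14 is the same minimax step that we use. It controls the two quantities by running exponential weights over a discretized family of tests in every bin, at the cost of a logarithmic factor.

\textbf{Defensive forecasting.} Exponentiating the excess loss comes from Vovk \cite{Vov07}, whose Lemma 4 is the case $z = \mu$ of our Lemma~\ref{lem:mgf}, stated for mixable losses. Adding potentials to meet several goals at once is routine in that literature \cite{CV09}. Our proof of Lemma~\ref{lem:mgf} draws on the view of mixability as a comparison with relative entropy \cite{ERW12, RFWM15}, and its first step is a direct form of Lemma 10 of \cite{HTY26}. Potential arguments for Lipschitz and mixable proper losses also appear in recent work on omniprediction \cite{LLR26}.

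\textbf{Lower bounds.} The hard instance is due to \cite{CLNR26}, and was applied to recalibration in \cite{HTY26}. From those works we keep the split of miscalibration into noise and bias, and the classical fourth moment method (see \cite{Ber97}), which we need only for independent summands. Tent functions are familiar as calibration tests from \cite{KF08}. Our contribution here is to use them to remove the learner's adaptivity.

\section{Preliminaries}\label{sec:prelims}

\textbf{Notation.} We let $[T] := \{1,\ldots,T\}$ and write $p_{[T]}$ for $(p_1,\ldots,p_T)$. Vectors are bold, $\ve_j$ is a standard basis vector, and $\Delta^{\calN}$ is the set of distributions on a finite set $\calN$. Logarithms are natural. For $\mu \in [0,1]$, $\E_\mu$ is expectation over a Bernoulli label $y \sim \Bern(\mu)$.

\textbf{Loss minimization.} The upper bound applies to the same losses as in \cite{HTY26}.

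\begin{assumption}\label{assume:loss}
The loss $\ell$ is \emph{proper}: $\E_\mu[\ell(\mu,y)] \le \E_\mu[\ell(q,y)]$ for all $\mu, q \in [0,1]$. Also, $\ell(\cdot,0)$ and $\ell(\cdot,1)$ are $L$-Lipschitz, where $L \ge 1$.
\end{assumption}

\textbf{Standard facts.} The minimax theorem \cite{vN28} says that for finite $\calN$ and any $A : \calN \times \{0,1\} \to \R$,
\begin{equation}\label{eq:minimax}
\min_{\va \in \Delta^{\calN}} \max_{y \in \{0,1\}} \E_{z \sim \va}[A(z,y)] = \max_{\mu \in [0,1]} \min_{z \in \calN} \E_\mu[A(z,y)].
\end{equation}
Pinsker's inequality \cite[Lemma 11.6.1]{CT06} says that the relative entropy of $\Bern(\nu)$ with respect to $\Bern(\mu)$ satisfies $\KL(\nu \| \mu) \ge 2(\nu-\mu)^2$. Finally, for reals $a_i$ and weights $w_i > 0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\frac{(\sum_i a_i)^2}{\sum_i w_i} \le \sum_i \frac{a_i^2}{w_i}.
\end{equation}

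\section{Recalibration}\label{sec:recal}

In this section we prove the upper bound. Fix $\eps \in (0,\frac12)$ and a loss satisfying Assumption~\ref{assume:loss}. Set
\[
\lambda := \frac 1 {\eps^2}, \qquad N := \left\lceil \frac{\sqrt{5L}}{\eps} \right\rceil \le \frac{3\sqrt L}{\eps}, \qquad \calN := \left\{\frac{2i-1}{2N} : i \in [N]\right\}.
\]
The learner predicts in $\calN$, and plays greedily against the potential
\begin{equation}\label{eq:potential}
\Phi_t := \sum_{z \in \calN} \frac{S_t(z)^2}{\lambda + n_t(z)} + 2L\log\Par{1 + e^{R_t/(2L)}}.
\end{equation}

\begin{algo}\label{alg:greedy}
On seeing $q_t$, compute for each $(z,y) \in \calN \times \{0,1\}$ the value $A_t(z,y)$ that $\Phi_t - \Phi_{t-1}$ would take if $(p_t,y_t) = (z,y)$. Draw $p_t$ from a distribution $\va \in \Delta^{\calN}$ minimizing $\max_{y \in \{0,1\}} \E_{z \sim \va}[A_t(z,y)]$.
\end{algo}

Each round thus solves one $N \times 2$ matrix game, and $T$ need not be known in advance.

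\subsection{Growth of the potential}

We first bound an exponential moment of the excess loss in one round.

\begin{lemma}\label{lem:mgf}
Let $z, q, \mu \in [0,1]$ and $r(y) := \frac 1 {2L}(\ell(z,y) - \ell(q,y))$. Then $\log \E_\mu[e^{r(y)}] \le 2(z-\mu)^2$.
\end{lemma}
\begin{proof}
Take any $\nu \in [0,1]$ and let $g(y) := \ell(z,y) - \ell(\nu,y)$, so that $|g(y)| \le L|z-\nu|$. Properness at $\nu$ gives $2L\,\E_\nu[r] \le \E_\nu[g]$, and properness at $z$ gives $\E_z[g] \le 0$. Hence
\[
\E_\nu[r] \le \frac{\E_\nu[g] - \E_z[g]}{2L} = \frac{(\nu - z)(g(1) - g(0))}{2L} \le (z-\nu)^2.
\]
Now let $Z := \E_\mu[e^{r(y)}]$ and choose $\nu := \mu e^{r(1)}/Z$. Then $\Bern(\nu)$ has density $e^{r(y)}/Z$ with respect to $\Bern(\mu)$, so $\KL(\nu\|\mu) = \E_\nu[r] - \log Z$. By Pinsker's inequality and $(a+b)^2 \le 2a^2 + 2b^2$,
\[
\log Z = \E_\nu[r] - \KL(\nu\|\mu) \le (z-\nu)^2 - 2(\nu-\mu)^2 \le 2(z-\mu)^2. \qedhere
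\]
\end{proof}

\begin{lemma}\label{lem:drift}
In Model~\ref{model:hsp}, Algorithm~\ref{alg:greedy} satisfies $\E[\Phi_t - \Phi_{t-1}] \le \frac{\eps^2}2$ for every $t$.
\end{lemma}
\begin{proof}
Fix the first $t-1$ rounds and the hint $q_t$. Nature commits to $y_t$ before $p_t$ is drawn. So by \eqref{eq:minimax}, it suffices to find for each $\mu \in [0,1]$ some $z \in \calN$ with $\E_\mu[A_t(z,y)] \le \frac{\eps^2}{2}$. Take a $z$ nearest to $\mu$, so that $d := z - \mu$ has $|d| \le \frac 1 {2N}$.

In the sum in \eqref{eq:potential}, only the term of $z$ changes. With $S := S_{t-1}(z)$ and $w := \lambda + n_{t-1}(z)$, \eqref{eq:cs} gives
\begin{equation}\label{eq:calstep}
\E_\mu\Brack{\frac{(S + z - y)^2}{w+1}} = \frac{(S+d)^2 + \mu(1-\mu)}{w+1} \le \frac{S^2}{w} + d^2 + \frac 1 {4(w+1)}.
\end{equation}
For the logarithmic term, let $W := e^{R_{t-1}/(2L)}$. Jensen's inequality and Lemma~\ref{lem:mgf} with $q = q_t$ give
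\begin{equation}\label{eq:lossstep}
\E_\mu\Brack{\log\Par{1 + We^{r(y)}}} \le \log\Par{1 + We^{2d^2}} \le \log(1+W) + 2d^2.
\end{equation}
Adding \eqref{eq:calstep} to $2L$ times \eqref{eq:lossstep},
\[
\E_\mu[A_t(z,y)] \le (1+4L)d^2 + \frac 1 {4(w+1)} \le \frac{5L}{4N^2} + \frac 1 {4\lambda} \le \frac{\eps^2}{4} + \frac{\eps^2}{4}. \qedhere
\]
\end{proof}

\subsection{Main result}

Both guarantees can now be read off from the final potential.

\begin{theorem}\label{thm:ub}
Let $\eps \in (0,\frac12)$ and let $\ell$ satisfy Assumption~\ref{assume:loss}. In Model~\ref{model:hsp}, the predictions of Algorithm~\ref{alg:greedy} are $(\eps,\eps^2)$-recalibrated under $\ell$ whenever
\[
T \ge \max\left\{\frac{9\sqrt L}{\eps^3},\ \frac{8L}{\eps^2}\right\},
\]
and in particular whenever $T \ge 9L^2/\eps^3$.
\end{theorem}
\begin{proof}
We have $\Phi_0 = 2L\log 2 \le \frac14\eps^2T$, so Lemma~\ref{lem:drift} gives $\E[\Phi_T] \le \frac34\eps^2T$. Both terms of \eqref{eq:potential} are nonnegative, and the second is at least $R_t$. Hence $\E[R_T] \le \eps^2T$. Moreover, by \eqref{eq:cs} and $N\lambda \le 3\sqrt L/\eps^3 \le T/3$,
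\[
(T\calK_1)^2 = \Par{\sum_{z \in \calN} |S_T(z)|}^2 \le (N\lambda + T)\sum_{z \in \calN}\frac{S_T(z)^2}{\lambda + n_T(z)} \le \frac{4T}{3}\,\Phi_T.
\]
Taking expectations gives $\E[\calK_1^2] \le \eps^2$, and so $\E[\calK_1] \le \eps$.
\end{proof}

\begin{remark}[Companion results]\label{rem:ext}
Small changes to the potential recover two further results of \cite{HTY26}. Neither is needed for Theorem~\ref{thm:main}.

For $M \ge 2$ hint sequences with excess losses $R_t^1, \ldots, R_t^M$ (their Theorem 7), replace $e^{R_t/(2L)}$ by $\sum_i e^{R^i_t/(2L)}$. Then \eqref{eq:lossstep} follows by applying Lemma~\ref{lem:mgf} to each summand. Only $\Phi_0$ changes, so Theorem~\ref{thm:ub} holds against every hint sequence with $8L\log(1+M)$ in place of $8L$.

For the error $\calK_2 := (\frac1T\sum_v S_T(v)^2/n_T(v))^{1/2}$ (their Theorem 9), set $\lambda := 1$, so that $T\calK_2^2 \le 2\Phi_T$, and play greedily against $\Phi_t - \frac14\sum_z \log(1+n_t(z))$. Since $\log\frac{w+1}{w} \ge \frac1{w+1}$, the correction cancels the last term of \eqref{eq:calstep}. Thus $\E[\Phi_T] \le 2L + \frac14\eps^2T + \frac N4\log(1+T)$. This gives $\E[\calK_2] \le \eps$ and $\E[R_T] \le \eps^2T$ once $T$ exceeds a large constant times $\sqrt L\,\eps^{-3}\log\frac L\eps + L\eps^{-2}$.
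\end{remark}

\section{Lower Bound}\label{sec:lower}

In this section we prove the lower bound, on the instance that \cite{HTY26} adopted from \cite{CLNR26}.

\begin{construction}\label{con:lb}
For $\eps \in (0,\frac12)$, let $\calM$ be the set of integer multiples of $\eps$ in $[\frac14,\frac34]$. The hints $q_1, \ldots, q_T$ cycle through $\calM$ in a fixed order. The labels $y_t \sim \Bern(q_t)$ are independent of one another and of the learner's randomness.
\end{construction}

Write $\xi_t := y_t - q_t$ for the label noise. It has mean zero, has variance in $[\frac3{16},\frac14]$, and is independent of $(p_{[t]}, y_{[t-1]})$.

\subsection{Soft binning}

For an integer $k \ge 1$, define $\vh : [0,1] \to \R^{k+1}$ by the tents $h_j(p) := \max\{0, 1 - |kp - j|\}$, $0 \le j \le k$. Equivalently, $\vh(p) = (1-\theta)\ve_j + \theta\ve_{j+1}$ when $kp = j + \theta$ with $0 \le j < k$ and $\theta \in [0,1]$. Therefore
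\begin{equation}\label{eq:tents}
\norm{\vh(p)}_1 = 1, \qquad \norm{\vh(p)}_2^2 \ge \frac12, \qquad \norm{\vh(p) - \vh(q)}_2 \le \sqrt2\,k\,|p-q|.
\end{equation}
We will bound from both sides the norm of the binned noise
\[
\vx := \sum_{t \in [T]} \vh(q_t)\,\xi_t.
\]
This vector does not depend on the learner, yet it must be small if a successful learner exists.

\begin{lemma}\label{lem:small}
In Construction~\ref{con:lb}, if $p_{[T]}$ is $(\eps,\eps^2)$-recalibrated under $\lsq$, then $\E\norm{\vx}_1 \le 2\eps T + k\eps\sqrt{kT}$.
\end{lemma}
\begin{proof}
Since $\xi_t$ is centered and independent of $p_t$,
\begin{equation}\label{eq:close}
\sum_t \E[(p_t-q_t)^2] = \E[R_T] \le \eps^2T.
\end{equation}
Split $\vx$ into three sums:
\[
\vx = \sum_t \vh(p_t)(y_t - p_t) + \sum_t \vh(p_t)(p_t - q_t) + \vd, \qquad \vd := \sum_t \Par{\vh(q_t) - \vh(p_t)}\xi_t.
\]
The first equals $-\sum_v \vh(v)S_T(v)$, so its expected $\ell_1$ norm is at most $T\,\E[\calK_1] \le \eps T$. The second has expected $\ell_1$ norm at most $\sum_t \E|p_t-q_t| \le \eps T$, by \eqref{eq:close} and Cauchy--Schwarz. The terms of $\vd$ are martingale differences, hence orthogonal, so \eqref{eq:tents} and \eqref{eq:close} give
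\[
\Par{\E\norm{\vd}_1}^2 \le (k+1)\,\E\norm{\vd}_2^2 \le 2k \cdot \frac14 \sum_t \E\norm{\vh(q_t)-\vh(p_t)}_2^2 \le k^3\eps^2T. \qedhere
\]
\end{proof}

\subsection{Lower bounding the noise}

Each coordinate of $\vx$ is a sum of independent terms with variance at most of order $T/k$, and these variances add up to order $T$. This forces $\norm{\vx}_1$ to be large.

\begin{lemma}\label{lem:large}
In Construction~\ref{con:lb}, if $k \le \frac 1 {4\eps} \le T$, then $\E\norm{\vx}_1 \ge \frac1{50}\sqrt{kT}$.
\end{lemma}
\begin{proof}
Let $\sigma_j^2 := \E[x_j^2] = \sum_t h_j(q_t)^2\,\E[\xi_t^2]$. By \eqref{eq:tents}, $\sum_j \sigma_j^2 \ge \frac{3T}{32}$. Each $h_j$ is nonzero on at most $\frac2{k\eps} + 1 \le \frac3{k\eps}$ points of $\calM$. Since $|\calM| \ge \lfloor\frac1{2\eps}\rfloor \ge \frac1{4\eps}$, each point is the hint in at most $4\eps T + 1 \le 8\eps T$ rounds. Thus $\sigma_j^2 \le \frac14\cdot\frac3{k\eps}\cdot 8\eps T = \frac{6T}k$.

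The summands of $x_j$ are independent, centered, and bounded by $1$, so $\E[x_j^4] \le 3\sigma_j^4 + \sigma_j^2 \le \frac{19T}{k}\sigma_j^2$, using $k \le T$. H\"older's inequality $\sigma_j^6 \le (\E|x_j|)^2\,\E[x_j^4]$ then gives $\E|x_j| \ge \sigma_j^2\sqrt{k/(19T)}$. Summing over $j$,
\[
\E\norm{\vx}_1 \ge \frac{3T}{32}\sqrt{\frac k{19T}} \ge \frac{\sqrt{kT}}{50}. \qedhere
\]
\end{proof}

Comparing the two lemmas finishes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lb}
In Construction~\ref{con:lb}, if $p_{[T]}$ is $(\eps,\eps^2)$-recalibrated under $\lsq$, then $T \ge (200\eps)^{-3}$.
\end{theorem}
\begin{proof}
We may assume $\eps \le \frac1{200}$, as the claim is trivial otherwise. We first check that $T \ge \frac1{4\eps}$. We have $T\calK_1 \ge |\sum_t (y_t - p_t)| = |y_T - c|$ for a random variable $c$ independent of $y_T$. Each value of $y_T$ has probability at least $\frac14$, so $\eps T \ge \frac14\E[|c| + |1-c|] \ge \frac14$.

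Now take $k := \lfloor\frac1{100\eps}\rfloor \ge \frac1{200\eps}$. Lemmas~\ref{lem:small} and~\ref{lem:large} give
\[
\frac{\sqrt{kT}}{50} \le \E\norm{\vx}_1 \le 2\eps T + \frac{\sqrt{kT}}{100}.
\]
Rearranging, $T \ge k/(200\eps)^2 \ge (200\eps)^{-3}$.
\end{proof}

\section*{AI Disclosure}

The proofs and text of this paper were produced by an AI model. Ideas taken from earlier work are attributed in Section~\ref{sec:intro}.

\end{document}
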